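# A short proof of sufficient conditions for global Pareto maximizers in set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, under the original hypotheses, of the theorem of Bao and Mordukhovich on global Pareto maximizers of set-valued mappings under geometric constraints. The proof applies Ekeland's principle to one convex penalty and uses no intersection rule for normal cones. It shows that the hypotheses, which concern a compact level set, force this set to be the whole constraint set. Their companion theorem for equilibrium constraints is false as printed. The same argument proves it when the conditions are imposed on the entire level set and the ordering cone is pointed.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 90C29.

*Key words and phrases.* Multiobjective optimization, Pareto maximizers, sufficient optimality conditions, variational principles, equilibrium constraints.

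## 1. Introduction

This paper deals with first-order conditions that guarantee global Pareto maximality without convexity of the data. Let a Banach space $Z$ be ordered by a closed convex cone $\Theta$, so that $z_1\le_\Theta z_2$ means $z_2-z_1\in\Theta$. Given $F\colon X\rightrightarrows Z$ and $\Omega\subset X$, consider the problem

$$\Theta\text{-maximize } F(x)\quad\text{subject to } x\in\Omega. \tag{1.1}$$

A pair $(\bar x,\bar z)$ with $\bar x\in\Omega$ and $\bar z\in F(\bar x)$ is a *global Pareto maximizer* if $F(\Omega)\cap(\bar z+\Theta)=\{\bar z\}$. We also consider the problem with a single-valued cost and *equilibrium constraints*

$$\Theta\text{-maximize } f(x)\quad\text{subject to } 0\in G(x,y)+Q(x,y),\ x\in\Omega. \tag{1.2}$$

For scalar costs, Hiriart-Urruty and Ledyaev [8] and Dutta [5] obtained conditions for a global maximum that require subgradients along a level surface to be normal to $\Omega$. Bao and Mordukhovich extended them to weak Pareto solutions [1, 2] and then to Pareto solutions, with no interiority assumption on $\Theta$ [3]. The principal result is [3, Theorem 3.2], and we know of no proof of it other than the original one.

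That proof projects a dominating point onto a level set and then estimates the normal cone to this set by the intersection rule in product spaces [10, Theorem 3.4]. The rule is itself derived from a fuzzy intersection rule, which rests on the extremal principle. To apply it, one must verify a partial normal compactness condition in three configurations, as well as a limiting qualification condition.

We keep the projection and discard the rest. The level set is a slice of one closed set by an affine subspace. A single convex penalty produces multipliers for such a slice with no qualification or compactness assumption. The hypotheses of the theorem then make these multipliers vanish one after another, which is impossible. The penalty technique is classical, and Remark 3.3 identifies its sources.

The paper proceeds as follows. Section 2 states the tools and proves the multiplier lemma. Section 3 proves [3, Theorem 3.2] and removes its compactness assumption on the level set when $\Omega$ is convex. Section 4 proves a corrected form of [3, Theorem 4.1] for problem (1.2) and gives a counterexample to the printed form. Section 5 contains final comments.

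## 2. Basic tools of variational analysis

All spaces are Asplund. This class contains the Banach spaces with a norm that is Fréchet differentiable off the origin, and it is closed under finite products. We write $\mathbb B^*$ for the closed dual unit ball.

For a closed set $C$ and $p\in C$, the *Fréchet normal cone* is

$$\widehat N(p;C):=\Big\{p^*\ \Big|\ \limsup_{q\to p,\ q\in C}\frac{\langle p^*,q-p\rangle}{\|q-p\|}\le0\Big\}.$$

The components of a Fréchet normal to a product of sets are Fréchet normals to the factors, as one sees by varying one factor at a time. By a *normal sequence* to $C$ at $\bar p$ we mean a sequence $p_k^*\in\widehat N(p_k;C)$ with $p_k\in C$ and $p_k\to\bar p$. The *limiting normal cone* $N(\bar p;C)$ consists of the weak* limits of such sequences. For convex $C$ it is the normal cone of convex analysis. The set $C$ is *sequentially normally compact* (SNC) at $\bar p$ if every weak* null normal sequence at $\bar p$ is norm null.

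Let $\operatorname{epi}F:=\{(x,z)\mid z\in F(x)+\Theta\}$ be closed, and let $(u,\bar z)\in\operatorname{epi}F$. In the following notions from [3], $(x_k^*,z_k^*)$ ranges over the normal sequences to $\operatorname{epi}F$ at $(u,\bar z)$.

- The *basic subdifferential* $\partial F(u,\bar z)$ consists of all $x^*$ such that $(x^*,z^*)\in N((u,\bar z);\operatorname{epi}F)$ for some $z^*$ with $\|z^*\|=1$.
- The *singular subdifferential* $\partial^\infty F(u,\bar z)$ consists of the weak* limits of $x_k^*$ along the sequences with $\|z_k^*\|\to0$.
- $F$ has *singular subdifferential regularity* at $(u,\bar z)$ if $(x^*,0)\in N((u,\bar z);\operatorname{epi}F)$ implies $x^*\in\partial^\infty F(u,\bar z)$.
- $F$ is *partially sequentially normally epigraphically compact* (PSNEC) at $(u,\bar z)$ if $x_k^*\xrightarrow{w^*}0$ and $\|z_k^*\|\to0$ imply $\|x_k^*\|\to0$.
- The inverse of $\mathcal E_F:=F+\Theta$ is *partially SNC* (PSNC) at $(\bar z,u)$ if $z_k^*\xrightarrow{w^*}0$ and $\|x_k^*\|\to0$ imply $\|z_k^*\|\to0$.

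Since $\operatorname{epi}F+(\{0\}\times\Theta)\subset\operatorname{epi}F$, each $z_k^*$ is nonpositive on $\Theta$, that is, $z_k^*\in\widehat N(0;\Theta)$. Consequently,

$$\big[\Theta\text{ is SNC at }0\ \text{ and }\ z_k^*\xrightarrow{w^*}0\big]\Longrightarrow\|z_k^*\|\to0. \tag{2.1}$$

Besides the sum and maximum rules of convex analysis, we use three standard facts. In them, $C$ is a closed subset of an Asplund space $P$.

**(T1)** *Ekeland's principle* [6]. Let $\psi\colon C\to[0,\infty)$ be continuous, $\bar p\in C$, and $\varepsilon>0$. Then some $\hat p\in C$ satisfies $\psi(\hat p)+\varepsilon\|\hat p-\bar p\|\le\psi(\bar p)$ and minimizes $\psi+\varepsilon\|\cdot-\hat p\|$ on $C$.

**(T2)** *Fuzzy Fermat rule* (a special case of [7, Theorem 3]; see also [10, Theorem 2.33]). Let $\hat p$ minimize on $C$ a convex Lipschitz function $\varphi\colon P\to\mathbb R$. For each $\eta>0$ there are $q\in P$ and $p\in C$, both within $\eta$ of $\hat p$, such that $0\in\partial\varphi(q)+\widehat N(p;C)+\eta\mathbb B^*$.

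**(T3)** Every bounded sequence in $P^*$ has a weak* convergent subsequence; see [10, Section 2.2].

We close this section with the multiplier lemma used in both theorems.

**Lemma 2.1 (multipliers for a slice of a closed set).** *Let $C$ be a closed subset and $M$ a closed linear subspace of an Asplund space $P$, and let $g\colon P\to\mathbb R$ be convex and Lipschitz. Suppose that $\bar p\in C$ minimizes $g$ on $C\cap(\bar p+M)$. Then there are $\lambda\ge0$, $g^*\in\partial g(\bar p)$, and a normal sequence $p_k^*\xrightarrow{w^*}p^*$ to $C$ at $\bar p$ such that:*

(i) *$\lambda g^*+p^*$ vanishes on $M$;*

(ii) *if $\lambda=0$, then $\|p_k^*\|\to1$, while the restrictions $p_k^*|_M$ tend to zero in norm.*

*Proof.* Put $d(p):=\operatorname{dist}(p,\bar p+M)$. Fix $k\in\mathbb N$, let $\varepsilon:=1/k$, and define the convex Lipschitz function

$$\psi(p):=d(p)+\max\{0,\ g(p)-g(\bar p)+\varepsilon^2\}.$$

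We have $\psi(\bar p)=\varepsilon^2$. Moreover, $\psi>0$ on $C$, because $p\in C$ and $d(p)=0$ imply $g(p)\ge g(\bar p)$.

By (T1), some $\hat p\in C$ with $\|\hat p-\bar p\|\le\varepsilon$ minimizes $\psi+\varepsilon\|\cdot-\hat p\|$ on $C$. Apply (T2) with $\eta\le\varepsilon$ so small that $\psi>0$ within distance $\eta$ of $\hat p$. By the convex sum and maximum rules, we obtain $q_k\in P$ and $p_k\in C$ within $2/k$ of $\bar p$ such that $\psi(q_k)>0$ and

$$\|m_k^*+\lambda_kg_k^*+p_k^*\|\le 2/k. \tag{2.2}$$

Here $m_k^*\in\partial d(q_k)$, $g_k^*\in\partial g(q_k)$, $p_k^*\in\widehat N(p_k;C)$, and $\lambda_k\in[0,1]$, with $\lambda_k=1$ if the second term of $\psi(q_k)$ is positive.

Since $d$ is 1-Lipschitz and constant along $M$, the functional $m_k^*$ has norm at most one and vanishes on $M$. The subgradient inequality gives $d(q_k)\le\|m_k^*\|\,\|q_k-p\|$ for all $p\in\bar p+M$, so $\|m_k^*\|=1$ if $d(q_k)>0$. Thus $\psi(q_k)>0$ yields

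$$\lambda_k=1\quad\text{or}\quad\|m_k^*\|=1. \tag{2.3}$$

The sequence $g_k^*$ is bounded, and hence so is $p_k^*$ by (2.2). By (T3) we may assume that $\lambda_k\to\lambda$, $g_k^*\xrightarrow{w^*}g^*$, and $p_k^*\xrightarrow{w^*}p^*$. Passing to the limit in the subgradient inequality gives $g^*\in\partial g(\bar p)$, and (2.2) gives (i). If $\lambda=0$, then $\|m_k^*+p_k^*\|\to0$ by (2.2), and $\|m_k^*\|=1$ for large $k$ by (2.3). This is (ii). □

## 3. Sufficient conditions under geometric constraints

We first recall the geometric property from [2, 3].

**Definition 3.1 (normal independence).** Let the norm of $X$ be Fréchet differentiable off the origin. A set $\Omega\subset X$ has the *normal independence property* if $-\nabla\|\cdot-t\|(u)\notin N(u;\Omega)$ for all distinct $t,u\in\Omega$.

Closed convex sets have this property. The standing assumptions are:

**(H1)** $\Theta$ is a closed convex cone in the Asplund space $Z$.

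**(H2)** The norm of $X$ is Fréchet differentiable off the origin, and $\operatorname{epi}F$ is closed.

**(H3)** $\Omega$ is closed and has the normal independence property.

The next theorem is [3, Theorem 3.2], with the additional conclusion $L=\Omega$. The feasibility requirement $\bar x\in\Omega$ is tacit there. The assumption made there that $\Theta$ is not a subspace is not needed.

**Theorem 3.2 (sufficient conditions for global Pareto maximizers).** *Assume* (H1)–(H3). *Let $\bar x\in\Omega$ and $\bar z\in F(\bar x)$, and suppose that the level set*

$$L:=\{x\in\Omega\mid F(x)\cap(\bar z-\Theta)\ne\emptyset\}$$

*is compact. Suppose that every $u\in L$ satisfies*

$$0\notin\partial F(u,\bar z)+N(u;\Omega), \tag{3.1}$$

$$\partial^\infty F(u,\bar z)\cap\big(-N(u;\Omega)\big)=\{0\}, \tag{3.2}$$

$$\big[\partial F(u,\bar z)\cup\partial^\infty F(u,\bar z)\big]+N(u;\Omega)\subset N(u;\Omega), \tag{3.3}$$

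*and one of the following conditions:*

(a) *$\Theta$ is SNC at $0$ and $\Omega$ is SNC at $u$;*

(b) *$\Theta$ is SNC at $0$ and $F$ is PSNEC at $(u,\bar z)$;*

(c) *$\Omega$ is SNC at $u$, $\mathcal E_F^{-1}$ is PSNC at $(\bar z,u)$, and $F$ has singular subdifferential regularity at $(u,\bar z)$.*

*Then $L=\Omega$. If in addition*

$$\big[v\in F(t),\ \bar z\le_\Theta v,\ v\ne\bar z\big]\Longrightarrow t\notin L, \tag{3.4}$$

*then $(\bar x,\bar z)$ is a global Pareto maximizer of* (1.1).

*Proof.* If $L=\Omega$, then (3.4) says that no point of $F(\Omega)\setminus\{\bar z\}$ lies in $\bar z+\Theta$. So it suffices to prove that $L=\Omega$.

Suppose that $t\in\Omega\setminus L$. The set $L$ is compact and contains $\bar x$, so it has a point $u$ nearest to $t$. Put $e^*:=\nabla\|\cdot-t\|(u)$. Then $-e^*\notin N(u;\Omega)$ by (H3). In $X\times Z\times X$ take

$$C:=\operatorname{epi}F\times\Omega,\qquad M:=\{(h,0,h)\mid h\in X\},\qquad \bar p:=(u,\bar z,u),$$

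and $g(x,z,x'):=\|x'-t\|$. Since $C\cap(\bar p+M)=\{(x,\bar z,x)\mid x\in L\}$, Lemma 2.1 applies. It gives $\lambda\ge0$ and a normal sequence $p_k^*=(x_k^*,z_k^*,u_k^*)\xrightarrow{w^*}(x^*,z^*,u^*)$ with

$$(x^*,z^*)\in N\big((u,\bar z);\operatorname{epi}F\big),\qquad u^*\in N(u;\Omega),\qquad x^*+u^*=-\lambda e^*.$$

*Step 1: either $z^*\ne0$ and $x^*/\|z^*\|\in\partial F(u,\bar z)$, or $z^*=0$ and $x^*\in\partial^\infty F(u,\bar z)$.* For $z^*\ne0$ this is the definition of $\partial F$. For $z^*=0$ it follows from (2.1) under (a) or (b), and from the regularity assumption under (c).

*Step 2: $\lambda=0$.* Since $N(u;\Omega)$ is a cone, Step 1 and (3.3) give $-\lambda e^*=x^*+u^*\in N(u;\Omega)$. But $-e^*\notin N(u;\Omega)$, so $\lambda=0$.

*Step 3: $(x^*,z^*,u^*)=0$.* Now $x^*+u^*=0$, so (3.1) excludes the first alternative of Step 1. Hence $z^*=0$, and (3.2) gives $x^*=u^*=0$.

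*Step 4: contradiction.* By Lemma 2.1(ii), $\|x_k^*+u_k^*\|\to0$ and $\|p_k^*\|\to1$. By Step 3, the three components of $p_k^*$ are weak* null. If $\Theta$ is SNC, then $\|z_k^*\|\to0$ by (2.1). If $\Omega$ is SNC, then $\|u_k^*\|\to0$ and hence $\|x_k^*\|\to0$. Under (a) both conclusions hold. Under (b) the first holds, and PSNEC gives $\|x_k^*\|\to0$. Under (c) the second holds, and PSNC gives $\|z_k^*\|\to0$. In every case $\|x_k^*\|+\|z_k^*\|\to0$, and therefore $\|p_k^*\|\to0$, a contradiction. □

**Remark 3.3 (comparison with earlier proofs).**

(i) The nearest point $u$, and the use of (3.3) against normal independence, come from [3]. Applying Ekeland's principle to a maximum that involves the shifted cost is Clarke's method [4]. Duplicating the variable, and reading nontriviality off the positivity of a distance, are standard in proofs of extremal principles and multiplier rules; see [9, 10]. Lemma 2.1 is a Fritz John rule of this familiar kind. What we add is the direct reduction of the theorem to it.

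(ii) The proof in [3] runs the multiplier analysis twice: once to verify the qualification condition of the intersection rule, and once on the output of that rule. Leaving $\lambda$ free merges the two passes. Moreover, (T2) involves only a convex Lipschitz function on one set, so it has no qualification or normal compactness hypothesis to verify. The precursors [1, 2] used the extremal principle directly, and [3, Remark 3.3(v)] describes their proofs as considerably more involved than the one in [3].

For convex constraint sets, an approximate projection is enough.

**Corollary 3.4 (convex constraint sets).** *If $\Omega$ is closed and convex, then Theorem 3.2 holds in any Asplund space $X$, without smoothness of the norm, normal independence, or compactness of $L$.*

*Proof.* The set $L$ is nonempty and closed. Given $t\in\Omega\setminus L$, (T1) provides $u\in L$ that minimizes $\gamma:=\|\cdot-t\|+\frac12\|\cdot-u\|$ on $L$. Every $e^*\in\partial\gamma(u)$ satisfies $\langle e^*,t-u\rangle\le\gamma(t)-\gamma(u)<0$, and so $-e^*\notin N(u;\Omega)$. Apply Lemma 2.1 as before with $g(x,z,x'):=\gamma(x')$. It gives $g^*=(0,0,e^*)$ for some such $e^*$, and Steps 1–4 are unchanged. □

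## 4. Sufficient conditions under equilibrium constraints

We turn to (1.2), where $f\colon X\to Z$ is Lipschitz and $G,Q\colon X\times Y\rightrightarrows W$ have closed graphs. The feasible set is

$$S:=\{x\in\Omega\mid 0\in G(x,y)+Q(x,y)\text{ for some }y\in Y\}.$$

Given $u\in S$ and a pair $(y,w)$ with $w\in G(u,y)\cap(-Q(u,y))$, call $(a^*,b^*,y^*,w^*)$ an *adjoint tuple* if

$$(a^*,-y^*,-w^*)\in N\big((u,y,w);\operatorname{gph}G\big),\qquad (b^*,y^*,-w^*)\in N\big((u,y,-w);\operatorname{gph}Q\big).$$

These are the coderivative inclusions of [3], with the signs used in its formula (4.4). Let $K$ be the cone of all sums $a^*+b^*$ arising from adjoint tuples.

In [3, Theorem 4.1] the conditions below are imposed only at points where $f(u)=\bar z$. We impose them on the whole level set. We also require $\Theta$ to be pointed for the last conclusion; the argument in [3] uses this tacitly.

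**Theorem 4.1 (sufficient conditions with equilibrium constraints).** *Assume* (H1)–(H3) *with $F=f$. Let $\bar x\in S$ and $\bar z:=f(\bar x)$, and let $L_S:=\{x\in S\mid f(x)\le_\Theta\bar z\}$ be compact. Suppose that each $u\in L_S$ admits a pair $(y,w)$ as above such that:*

(i) *$0\notin\partial f(u,\bar z)+K+N(u;\Omega)$;*

(ii) *the only adjoint tuple with $a^*+b^*\in-N(u;\Omega)$ is zero;*

(iii) *both $K+N(u;\Omega)$ and $\partial f(u,\bar z)+K+N(u;\Omega)$ are contained in $N(u;\Omega)$;*

(iv) *$\operatorname{gph}G$ is SNC at $(u,y,w)$, $\operatorname{gph}Q$ is SNC at $(u,y,-w)$, and either $\Theta$ is SNC at $0$ or condition* (c) *of Theorem 3.2 holds for $f$.*

*Then $L_S=\Omega$. If $\Theta\cap(-\Theta)=\{0\}$, then $\bar x$ is a global Pareto maximizer of $f$ over $S$.*

*Proof.* Let $\ell$ be a Lipschitz constant of $f$. Test a Fréchet normal $(x^*,z^*)$ to $\operatorname{epi}f$ at $(x,z)$ along the curves $s\mapsto(x+sh,\ z+f(x+sh)-f(x))$, which lie in $\operatorname{epi}f$. This gives $\|x^*\|\le\ell\|z^*\|$. Hence $f$ is PSNEC and $\partial^\infty f=\{0\}$ at every point of its epigraph, and so (b) or (c) of Theorem 3.2 holds at each $u\in L_S$.

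Suppose that $t\in\Omega\setminus L_S$. Let $u$ be a point of $L_S$ nearest to $t$, and put $e^*:=\nabla\|\cdot-t\|(u)$. Take

$$\begin{aligned}
C&:=\operatorname{epi}f\times\operatorname{gph}G\times\operatorname{gph}Q\times\Omega,\\
\bar p&:=\big((u,\bar z),(u,y,w),(u,y,-w),u\big),\\
M&:=\big\{\big((h,0),(h,\xi,\omega),(h,\xi,-\omega),h\big)\ \big|\ h\in X,\ \xi\in Y,\ \omega\in W\big\},
\end{aligned}$$

and let $g$ be the distance from the last component to $t$. On $C\cap(\bar p+M)$ this component lies in $L_S$, so Lemma 2.1 applies. By its part (i),

$$p^*=\big((x^*,z^*),(a^*,-y^*,-w^*),(b^*,y^*,-w^*),u^*\big),\qquad x^*+a^*+b^*+u^*=-\lambda e^*,$$

where $(a^*,b^*,y^*,w^*)$ is an adjoint tuple and $u^*\in N(u;\Omega)$.

By Step 1 of the previous proof, either $(x^*,z^*)=0$, or $z^*\ne0$ and $x^*/\|z^*\|\in\partial f(u,\bar z)$. Thus (iii) gives $-\lambda e^*\in N(u;\Omega)$, and $\lambda=0$ by (H3). Then (i) forces $(x^*,z^*)=0$, and (ii) forces $p^*=0$.

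By the SNC property of the two graphs, the two middle blocks of $p_k^*$ tend to zero in norm. Lemma 2.1(ii) therefore gives $\|x_k^*+u_k^*\|\to0$ and $\|p_k^*\|\to1$, and Step 4 yields a contradiction. Hence $L_S=\Omega$.

Finally, if $x\in S$ and $\bar z\le_\Theta f(x)$, then $f(x)-\bar z\in\Theta\cap(-\Theta)$. So $f(x)=\bar z$ when $\Theta$ is pointed. □

The conditions cannot be confined to the points where $f(u)=\bar z$.

**Example 4.2 (failure of the printed form of [3, Theorem 4.1]).** Let $X=Y=W=\mathbb R$, $Z=\mathbb R^2$, $\Theta=\mathbb R^2_+$, $\Omega=[0,5]$, and $G\equiv Q\equiv\mathbb R$. Put

$$f(x):=\big(|x-1|-1,\ |x-2|-2\big),\qquad \bar x:=0,\qquad \bar z=(0,0).$$

Then $S=\Omega$, the level set $L_S=[0,2]$ is compact, and all SNC conditions hold by finite dimensionality. The graphs of $G$ and $Q$ are the whole space. Hence, under any sign convention, the only adjoint tuple is zero and $K=\{0\}$.

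The only solution of $f(u)=\bar z$ is $u=0$. Near this point $f(x)=(-x,-x)$, so

$$N\big((0,\bar z);\operatorname{epi}f\big)=\{-(\alpha+\beta,\alpha,\beta)\mid\alpha,\beta\ge0\}.$$

Thus $\partial f(0,\bar z)\subset(-\infty,0)$, while $N(0;\Omega)=(-\infty,0]$. Conditions (i)–(iv) hold at $u=0$, and with them all the hypotheses of [3, Theorem 4.1]. Nevertheless, $f(5)=(3,1)$ dominates $\bar z$. The point of $L_S$ nearest to $5$ is $2$, where $f(2)=(0,-2)\ne\bar z$ and the printed hypotheses require nothing.

## 5. Concluding remarks

Theorems 3.2 and 4.1 both follow from one multiplier lemma for a slice of a closed set. Their proofs also show how strong the hypotheses are. For a single-valued cost they imply $f(x)\le_\Theta f(\bar x)$ for all $x\in\Omega$, so they detect only ideal maximizers. In Theorem 4.1 they also imply $S=\Omega$, so the equilibrium constraint excludes no point of $\Omega$. Conditions of this type that recognize Pareto maximizers with incomparable competitors would have to allow $L\ne\Omega$, and finding them is a natural next question.
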